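# Limits of Fast and Secure Distributed Nonnegative Matrix Factorization: A Stationary Point Costs the Whole Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed algorithms for nonnegative matrix factorization (NMF) exchange short messages and aim at a stationary point. We determine the total communication that this requires, up to logarithmic factors. Let the input be an $m\times n$ matrix with $\log^5 n\le m\le n$. Already at rank two, every randomized protocol that finds a nontrivial stationary point to inverse-polynomial accuracy must exchange $\Omega(mn/\log^4 n)$ bits. Here "nontrivial" means that the last factor gains a fixed, arbitrarily small fraction of what the corresponding principal component gains. Sending the whole matrix is therefore nearly optimal, whereas rank-one NMF and principal component analysis need only $O(m^2)$ numbers per node. The bound holds even when each node stores both a row block and a column block. We also show that, once $m$ exceeds a fixed power of $\log n$, every such protocol of polynomial length reveals $mn/\mathrm{polylog}\,n$ bits of information about one side's data to the other. At small rank, this rules out information-theoretic privacy against arbitrary coalitions.

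## 1 Introduction

Nonnegative matrix factorization approximates $M\in\mathbb R_+^{m\times n}$ by $UV^\top$, where $U\in\mathbb R_+^{m\times k}$, $V\in\mathbb R_+^{n\times k}$ and $k$ is small. Minimizing the error is NP-hard, so the usual target is a stationary point [2].

Large or confidential matrices are spread over several nodes. Qian, Tan, Ding, Li and Mamoulis [1] pursued two goals in this setting, *acceleration* and *security*. Their algorithm DSANLS sketches each least squares subproblem down to dimension $d$, so a node sends only $O(dk)$ numbers per iteration. They observed that it needs more iterations than unsketched methods, and that its federated variant eventually discloses $M$. They then proposed protocols that exchange only copies or sketches of $U$.

Two questions remain. Can sketching, or any other technique, reduce the *total* communication needed to reach a stationary point? Can the nodes reach one without disclosing their data? In the worst case, at inverse-polynomial accuracy and up to logarithmic factors, we answer both questions negatively.

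There are three obstacles to such a result. First, stationary points always exist and are cheap to verify, so hardness of global optimization says nothing about them. Second, the lower bounds for local search in [8], [9] reach at most about the square root of the input length. Third, a reduction must control every nontrivial stationary point, including saddle points, using only nonnegative data and two factors.

We address these obstacles in three steps. We hide a long path in tables by secret sharing, so that sampling cannot skip ahead. We turn the path into a piecewise quadratic landscape whose stationary points all lie at its end. We then show that any landscape of this form can be realized by rank-two NMF, with three rows per variable and about one column per term. Each step loses only logarithmic factors.

The paper makes the following contributions.

- We prove that a nontrivial stationary point costs $\widetilde\Theta(mn)$ bits for every rank $2\le k\le m/2$ (Theorem 1). Neither the number of rounds nor local computation is restricted.
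- We derive iteration lower bounds for all distributed NMF algorithms, sketched or not (Corollary 1).
- We prove that protocols of polynomial length leak $\widetilde\Omega(mn)$ bits (Theorem 2). The conflict between accuracy and disclosure, noticed in [1] for one algorithm, holds for all such protocols.

Sec. 2 gives the model and earlier work. Sec. 3 treats communication, Sec. 4 treats security, and Sec. 5 concludes. The longer proofs are in the appendices.

**Notations.** $M_{I:}$ and $M_{:J}$ are row and column blocks, and $\sigma_1\ge\sigma_2\ge\cdots$ are singular values. We write $x_+=\max\{x,0\}$, $x_-=(-x)_+$ and $\mathrm{clip}(x)=\min\{x_+,1\}$. These operations and $\min$ act entrywise. The norm $\|\cdot\|$ is Euclidean, and $I(\cdot\,;\cdot)$ is mutual information. The integer $n$ is sufficiently large. We write $\mathrm{poly}$ for $n^{O(1)}$. Its exponent may depend on parameters already fixed, but not on the one being chosen or on later ones.

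## 2 Background and Related Work

### 2.1 Preliminary

#### 2.1.1 Stationary Points of NMF

Let $F(U,V)=\|M-UV^\top\|_F^2$.

**Definition 1.** A nonnegative pair $(U,V)$ is *$\varepsilon$-stationary* if the columns of $U$ have norms in $[1/2,2]$ and all entries of $\min\{U,\nabla_UF\}$ and $\min\{V,\nabla_VF\}$ have absolute value at most $\varepsilon$.

This is the usual KKT residual. The norm condition fixes the scaling of the factors. Rescaling to unit columns changes the residual by at most a factor of two.

Some stationary points must be excluded. If $u,v\ge0$ are leading singular vectors, then $U=[u,\dots,u]$ and $V=[\sigma_1v,0,\dots,0]$ are stationary for every $k$, although they use only one factor.

**Definition 2.** For $\delta\in(0,1)$, a pair is *$\delta$-nontrivial* if
$$F(U,V)\le\sum_{i\ge k}\sigma_i^2-\delta\sigma_k^2 .$$

For example, take $k=2$ and $\delta=0.01$. The pair must then improve on the best rank-one error by one percent of what the second principal component achieves.

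#### 2.1.2 Distributed and Secure NMF

There are $N\ge2$ nodes, a row partition $I_1,\dots,I_N$ and a column partition $J_1,\dots,J_N$. In the *column layout*, node $r$ stores $M_{:J_r}$. In the *two-copy layout* used by DSANLS, it also stores $M_{I_r:}$. Protocols may use public and private coins. Each row of $U$ and $V$ is output by a node designated in advance.

**Definition 3.** In the problem $\mathrm{Stat}(\delta,C)$, the entries of $M$ are multiples of $n^{-C}$ in $[0,1]$, and a $\delta$-nontrivial pair is promised to exist. With probability at least $2/3$, the nodes must output a $\delta$-nontrivial, $n^{-C}$-stationary pair.

A normalized global minimizer is always a valid answer.

**Definition 4.** A protocol is *$t$-private* if, for every input distribution, the joint view of any at most $t$ honest-but-curious nodes is independent of the remaining data, given their own data and outputs.

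This is the information-theoretic reading of the requirement in [1], where $t=N-1$.

#### 2.1.3 Tools from Communication Complexity

Let $\mathrm{IP}_b$ be the inner product modulo two of $b$-bit strings. Let $R^{cc}_\alpha$ and $R^{dt}_\alpha$ denote randomized communication and query complexity with error $\alpha$.

**Fact 1** (Lifting [18, Theorem 1.2]). There is a constant $c$ such that, for every search problem $\mathcal S$ on $\{0,1\}^\nu$ and every $b\ge c\log\nu$,
$$R^{cc}_\alpha(\mathcal S\circ \mathrm{IP}_b^\nu)=\Omega\big(b\,(R^{dt}_{\alpha'}(\mathcal S)-O(1))\big),\qquad \alpha'=\alpha+2^{-b/16}.$$

**Fact 2** (Compression [19]). Fix a distribution of inputs $(X,Y)$ and a constant $\alpha>0$. Consider a protocol with at most $K$ bits of communication and transcript $\Pi$, which includes the public coins. It can be simulated with error $\alpha$ using $(I(\Pi;X,Y)+1)\,\mathrm{polylog}\,K$ bits.

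### 2.2 Related Work

#### 2.2.1 Complexity of NMF

NMF is NP-hard [3], and exact factorization takes polynomial time at fixed rank [4]. Vandaele [5] proved strong NP-hardness at rank two. His reduction, like ours, fixes one component by means of large entries. These results concern global optima.

The communication bounds for MPI-FAUN [6] concern the matrix products within one iteration. Optimal bounds for arbitrary protocols are known for approximate principal component analysis [7]. We know of no earlier bound of this kind for stationary points of NMF.

#### 2.2.2 Lower Bounds for Local Search

The closest results are the polynomial communication bounds of Babichenko, Dobzinski and Nisan [8] for local search, and of Babichenko and Rubinstein [9] for potential games. We follow their plan of embedding a line in a potential, which goes back to [10], [11]. Alternating between two registers is also used in [9]. The distributed nonconvex bounds of [12] apply to restricted first-order algorithms and general smooth functions.

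We borrow several other devices. Storing a value as the XOR of table entries is the idea of the Bloomier filter [13]. Fearnley, Goldberg, Hollender and Savani [14] simulate circuits at KKT points using geometrically weighted penalties. Our scalar gate is a Fenchel–Young penalty, as in [15], and our lookup gate resembles a dense associative memory [16].

#### 2.2.3 Secure Matrix Computation

Few functions are privately computable without an honest majority [17]. Particular federated factorization algorithms are known to leak through their gradients [20], and secure sums have been used to limit leakage in NMF [21]. Our bound is quantitative and lets the protocol choose any valid output.

## 3 The Communication Cost of Distributed NMF

### 3.1 Data Partitioning

Split the nodes into two groups, Alice and Bob, each owning at least a quarter of the row indices and a quarter of the column indices. Evenly balanced partitions admit such a split. We count only the bits sent between the groups.

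In our instances, Alice's secret affects only entries whose row and column both belong to her, and likewise for Bob. All other entries are public. The second copy of the data therefore gives neither group any information about the other's secret.

### 3.2 The Hidden Line Problem

We begin with a centralized problem. Let $p$ be a large integer, $q=2p$ and $T=2^p/4$. The input consists of $q$ tables, each with $2^p$ entries of $\ell$ bits.

A *key* $\kappa\in\{0,1\}^{qp}$ lists one address in each table. Its *record* is the XOR of these $q$ entries. A record consists of a tag of $qp+10$ bits, a time stamp of $p$ bits, and two keys. Hence $\ell=O(p^2)$, and the input has $\nu=O(p^32^p)$ bits.

Let $\kappa_0$ and $\kappa_1$ be the keys with all addresses equal to $0$ and to $1$, respectively. The tables are *good* if there are keys $\kappa_2,\dots,\kappa_{T+1}$ such that
$$\mathrm{record}(\kappa_t)=(0,\ t,\ \kappa_{t-1},\ \kappa_{t+1})\qquad(1\le t\le T),\tag{1}$$
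and only $\kappa_1,\dots,\kappa_T$ have tag zero. On good tables, the problem $\mathcal S$ asks for $\kappa_T$. On other tables, every answer is accepted.

**Lemma 1.** $R^{dt}_{1/2}(\mathcal S)\ge T-q$.

### 3.3 The Distributed Hidden Line Problem

For each table bit, give Alice and Bob $b$-bit strings whose inner product modulo two is that bit. Call their inputs $X$ and $Y$.

**Lemma 2.** Let $b\ge c\log\nu+3$. There is a distribution of $(X,Y)$ with $I(X;Y)\le2\nu$ under which solving $\mathcal S$ with error at most $0.4$ requires $\Omega(bT)$ bits.

Lemmas 1 and 2 are proved in Appendix A.

### 3.4 Generation of the Landscape

A *network* with $J$ terms on $\mathbb R^D$ is a function
$$f(\theta)=Q(\theta)+\sum_{j=1}^J c_j\Big(a_{j0}+\sum_{i=1}^Da_{ji}\theta_i\Big)_+^2 ,$$
where $Q$ is a polynomial of degree at most two. It is *bounded* if $D$, $J$ and all coefficients are at most $\mathrm{poly}$ in absolute value. Put $\mathrm{box}(\theta)=\sum_i(|\theta_i|-3)_+^2$, a network with $2D$ terms.

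**Lemma 3.** Let $b,2^p\le n$. There are $\varepsilon_0=1/\mathrm{poly}$ and bounded networks $f=f_{X,Y}$, with $D=O(bp^3)$ and $J=O(p2^p+D)$, that have the following properties.

(a) Only certain terms depend on $(X,Y)$. Each has $c_j<0$ and belongs to Alice or Bob. In Alice's terms, only the coefficients $a_{ji}$ with $i$ in a fixed set $\mathcal A\subseteq\{1,\dots,D\}$ vary. They depend only on $X$ and sum to zero in each term. The same holds for Bob, $Y$ and a set $\mathcal B$ disjoint from $\mathcal A$.

(b) Suppose the tables are good, $W\ge0$, $\|\theta\|_\infty\le4$ and $\|\nabla(f+W\,\mathrm{box})(\theta)\|\le\varepsilon_0$. Then $qp$ fixed coordinates of $\theta$ are within $1/8$ of the bits of $\kappa_T$.

The proof is in Appendix B. A single term stores an entire table entry's worth of a player's strings, which is how the final bound gains the factor $m$.

### 3.5 Generation of Hard Matrices

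The next lemma applies to every bounded network. For a scale $S$ and a vector $x=(x_0,\dots,x_D)$ with positive sum, define
$$\theta(x)_i=S\,\frac{x_i-x_0}{x_0+\dots+x_D}\qquad(1\le i\le D).\tag{2}$$

**Lemma 4.** Fix $\delta\in(0,1)$ and $\varepsilon_0=1/\mathrm{poly}$. Let $f$ be a bounded network, let $k\ge2$, and assume
$$3D+k+1\le m\le n,\qquad J+5D+k+2\le n.$$
There are $W,S\le\mathrm{poly}$ and a constant $C$, which depend on $f$ only through its polynomial bound, and an $m\times n$ instance $M$ of $\mathrm{Stat}(\delta,C)$ with the following properties.

(a) One pair $(U,V)$, independent of the coefficients of $f$, is $\delta$-nontrivial.

(b) Let $(U,V)$ be any valid output, and let $x$ consist of the first $D+1$ entries of $U\mathbf 1$. Then $\mathbf 1^\top x\ge1/\mathrm{poly}$. Moreover, $\|\theta(x)-\theta^\circ\|_\infty\le1/8$ for some $\theta^\circ$ with
$$\|\theta^\circ\|_\infty\le4,\qquad\|\nabla(f+W\,\mathrm{box})(\theta^\circ)\|\le\varepsilon_0 .$$

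(c) For the networks of Lemma 3, $X$ affects only the intersection of $2|\mathcal A|$ rows with one column per term of Alice. The same holds for $Y$, on disjoint rows and columns.

The proof is in Appendix C.

### 3.6 Theoretical Analysis

#### 3.6.1 Complexity Analysis

**Theorem 1.** For every $\delta\in(0,1)$ there is a constant $C$ with the following property. Let $\log^5n\le m\le n$ and $2\le k\le m/2$. In either layout, every randomized protocol for $\mathrm{Stat}(\delta,C)$ sends
$$\Omega(mn/\log^4n)$$
bits between Alice and Bob on some input. Conversely, $O(mn\log n)$ bits suffice.

*Proof.* For the upper bound, the groups exchange their data and compute the same global minimizer.

For the lower bound, take $2^p=\Theta(n/\log n)$ and $b=\Theta(m/\log^3n)$. Choose the constants small enough that $D\le m/20$ and $J\le n/8$ in Lemma 3. Since $b=\Omega(\log^2n)$, Lemma 2 applies.

Build $M$ from $f_{X,Y}$ by Lemma 4. By part (c), its rows and columns can be permuted as in Sec. 3.1. Each group can then construct its data without communication.

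Run the protocol. The groups then exchange $x_0$, the $qp$ relevant entries $x_i$, and their partial sums of $x$, each to $O(\log n)$ bits. This costs $O(\log^3n)$ bits and determines the relevant coordinates of $\theta(x)$ within $1/8$. By Lemmas 3(b) and 4(b), rounding gives $\kappa_T$ whenever the output is valid and the tables are good. Lemma 2 gives the bound $\Omega(bT)=\Omega(mn/\log^4n)$. ∎

On these instances, each requirement in Definition 3 is easy on its own. Nontriviality costs nothing, by Lemma 4(a). A trivial stationary point can be computed from $MM^\top$, which costs $O(m^2\log n)$ bits.

The matrix $MM^\top$ also solves rank-one NMF and principal component analysis of any rank. For $m=\lceil\log^5n\rceil$, passing from $k=1$ to $k=2$ therefore raises the cost from polylogarithmic to $\widetilde\Theta(n)$.

#### 3.6.2 Convergence Analysis

**Corollary 1.** In the setting of Theorem 1, suppose an algorithm for $\mathrm{Stat}(\delta,C)$ sends at most $w$ numbers of $O(\log n)$ bits between the groups per iteration. Then it needs $\Omega(mn/(w\log^5n))$ iterations on some input.

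Consider two nodes and fixed $k$. Standard alternating methods in the column layout have $w=O(m)$, so they need $\widetilde\Omega(n)$ iterations, if they succeed at all. DSANLS with sketch sizes at most $d$ has $w=O(d)$ and needs $\widetilde\Omega(mn/d)$ iterations. This holds for every choice of random matrices, step sizes and subproblem solver.

## 4 Secure Distributed NMF

Let $M_A$ and $M_B$ be the data stored by Alice and Bob. Let $\Pi$ consist of the public coins and all messages between the groups.

**Theorem 2.** There is an absolute constant $c_1$ with the following property. In the setting of Theorem 1, assume also that $m\ge\log^{c_1+3}n$. There is an input distribution under which every protocol for $\mathrm{Stat}(\delta,C)$ with $n^{O(1)}$ bits of communication satisfies
$$I(\Pi;M_A\mid M_B)+I(\Pi;M_B\mid M_A)\ \ge\ \frac{mn}{\log^{c_1}n}.$$

*Proof.* Use the distribution of Lemma 2 and the reduction in Theorem 1. The decoding messages add at most $O(\log^3n)$ bits of information. By Fact 2, the resulting protocol can be compressed to $(I(\Pi;X,Y)+1)\,\mathrm{polylog}\,n$ bits while keeping its error below $0.4$. For a suitable $c_1$, Lemma 2 therefore gives
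$$I(\Pi;X,Y)\ge 2mn/\log^{c_1}n .$$

The protocol sees $(X,Y)$ only through $M_A$ and $M_B$, which are functions of $X$ and $Y$ respectively. By the chain rule,
$$I(\Pi;X,Y)=I(\Pi;M_A,M_B)\le I(M_A;M_B)+I(\Pi;M_A\mid M_B)+I(\Pi;M_B\mid M_A).$$
Finally, $I(M_A;M_B)\le I(X;Y)\le2\nu=O(n\log^2n)$, which is less than $mn/\log^{c_1}n$. ∎

**Corollary 2.** Suppose in addition that $m\ge k\log^{c_1+3}n$ and that the output entries have $O(\log n)$ bits. Then no protocol of polynomial length for $\mathrm{Stat}(\delta,C)$ is $(N-1)$-private.

*Proof.* One of the two terms in Theorem 2 is at least $mn/(2\log^{c_1}n)$. Conditioning on a group's outputs reduces it by at most their length, which is $O(nk\log n)$. Hence it remains positive. Each group has at most $N-1$ nodes. ∎

The synchronous and asynchronous protocols of [1] are argued there to be $(N-1)$-private because $M_{:J_r}$ and $V_{J_r:}$ never leave node $r$. By Corollary 2, no finite-precision implementation can both be private and solve $\mathrm{Stat}(\delta,C)$ in polynomially many iterations. Secret-shared sums do not help, since they are also protocols in our model. Computational privacy and correlated randomness from a trusted dealer are not ruled out.

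## 5 Conclusion

We showed that a nontrivial stationary point of distributed NMF costs as much communication as the entire matrix, up to logarithmic factors. This holds from rank two onward, and protocols of polynomial length leak a comparable amount of information.

The results are worst-case statements at accuracy $n^{-C}$, and we have not optimized $C$. They are consistent with the gains from sketching reported in [1] at moderate accuracy. The exact dependence on the accuracy remains open, as does the leakage of protocols of unbounded length.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Choose the addresses of $\kappa_2,\dots,\kappa_{T+1}$ uniformly, independently across tables, subject to all $T+2$ addresses in each table being distinct. For $1\le t\le T$, fill the $q$ entries of $\kappa_t$ uniformly subject to (1). We call them its *shares*. Fill all other entries uniformly.

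Any key other than $\kappa_1,\dots,\kappa_T$ uses an unconstrained entry or a nonempty proper subset of some key's shares. Its record is therefore uniform. By a union bound, with probability at least $1-2^{-10}$ no such key has tag zero. In that case the tables are good and the answer is the planted $\kappa_T$.

Fix a deterministic algorithm that reads fewer than $T-q$ whole entries. Let it also read the entries of its answer. Say that $t\in\{1,\dots,T\}$ is *opened* once all shares of $\kappa_t$ have been read.

If the answer is $\kappa_T$, then $T$ is opened. Fewer than $T$ indices are opened in total. So for some $j\ge0$ and $t\ge j+2$, the indices $1,\dots,j$ are opened first and $t$ is opened next.

Fix $j$ and $t$. Consider the experiment in which the shares of all indices above $j$ are replaced by independent uniform strings. Proper subsets of shares are uniform. Hence, given the keys, the sequence of reads has the same law in both experiments, up to and including the first read that opens an index above $j$. The event thus has the same probability in both.

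In the new experiment, condition on $\kappa_0,\dots,\kappa_{j+1}$ and the tables. This fixes all reads. The addresses of $\kappa_t$ remain independent, and each is uniform on at least $2^p/2$ values. Fewer than $2^p/4$ entries are read, so $t$ is opened with probability at most $2^{-q}$.

The algorithm therefore succeeds with probability at most $T^22^{-q}+2^{-10}=1/16+2^{-10}$. Averaging over coins extends this to randomized algorithms. ∎

*Proof of Lemma 2.* Given tables $Z$, define their *lift* by choosing, independently for each bit, a uniform pair of nonzero vectors in $\mathbb F_2^b$ with the required inner product.

The players can convert any input with strings of length $b-2$ into the lift of its tables. They append $10$ and $01$, respectively, to each string. They then replace each pair $(x,y)$ by $(Ax,A^{-\top}y)$, where $A$ is a fresh public random invertible matrix. This action is transitive on nonzero pairs with a given inner product.

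By Fact 1 and Lemma 1, a protocol with error at most $0.4$ on the lift of every $Z$ needs $\Omega(bT)$ bits. The minimax theorem gives one distribution of $Z$ whose lift is equally hard.

At least $2^{2b-2}$ nonzero pairs have each inner product. Hence the entropy of $(X,Y)$ is at least $\nu(2b-2)$, while $X$ and $Y$ each have entropy at most $\nu b$. This gives $I(X;Y)\le2\nu$. ∎

## Appendix B: Proof of Lemma 3

### B.1 Preliminary Lemmas

We enforce an equation $y=g(x)$, called a *gate*, by a network $P(x,y)$. The following two lemmas are proved in Sec. B.3.

**Lemma 5** (Scalar gate). Let $g:\mathbb R\to[-2,2]$ be piecewise linear and $\Lambda$-Lipschitz, with $\Lambda\ge1$. There is a network $P$, with two terms per breakpoint, such that for every $(x,y)$ there are $x'\in\mathbb R$ and $\omega\in[\Lambda,3\Lambda]$ with
$$\partial_yP=x'-x,\qquad\partial_xP=g(x)-g(x'),\qquad y-g(x)=\omega(x'-x).$$
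The network is bounded if $\Lambda$ and the number and magnitudes of the breakpoints are at most $\mathrm{poly}$.

**Lemma 6** (Lookup gate). Let $w_j\in\{\pm1\}^K$ for $j\in\{0,1\}^p$. Define
$$A_j(x)=1-4\sum_{i:j_i=0}x_i-4\sum_{i:j_i=1}(1-x_i),\qquad g(x)=\frac87\sum_jA_j(x)_+\,w_j,$$
$$P(x,y)=\|y\|^2-8K\sum_j\Big(A_j(x)+\frac{w_j^\top y}{8K}\Big)_+^2+\frac{64K}{7}\sum_jA_j(x)_+^2 .$$
Suppose each $x_i$ is within $1/(100p)$ of $[0,1]$ and $\|y\|_\infty\le4$. Then $\|g(x)\|_\infty\le2$, and
$$\langle\nabla_yP,\,y-g(x)\rangle\ge\|y-g(x)\|^2,\qquad\|\nabla_xP\|\le O\big((Kp)^{2}\big)\,\|\nabla_yP\|.$$

At a Boolean address $j$, this gate outputs $g(j)=\frac87w_j$.

### B.2 Proof of Lemma 3

The variables are a clock $\tau$, two registers $z=(z^0,z^1)$ with $z^a\in\mathbb R^{qp}$, a scalar $e$, and the gate outputs. Write $s=T\tau$.

**The path.** Stage $t\in\{1,\dots,T\}$ has the *window* $[t-\frac54,t+\frac14]$ and the *core* $[t-1,t]$. For $t=T$, extend both to $+\infty$. Put $\lambda_t=\mathrm{clip}(2(s-t)+\frac32)$.

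For good tables, define a path $\pi(\tau)$ of register values as follows. If $s$ is in window $t$, then register $t\bmod2$ equals $\kappa_t$ and the other register equals $(1-\lambda_t)\kappa_{t-1}+\lambda_t\kappa_{t+1}$. If $s\le\frac14$, then $\pi=(\kappa_0,\kappa_1)$. These rules agree on overlaps.

Windows of the same parity are separated by gaps of length $1/2$. For $a\in\{0,1\}$ we can therefore choose piecewise linear *clock functions* $\chi_a,\lambda^a,t^a$ of $\tau$, with values in $[0,2]$, with $O(T)$ breakpoints and slopes $O(T)$, such that:

- $\chi_a=0$ on the cores of parity $a$, and $\chi_a=2$ outside the windows of parity $a$;
- $\lambda^a=\lambda_t$ and $t^a=t/T$ on each window $t$ of parity $a$.

One more clock function, $\chi_*$, equals $0$ for $s\in[-1,0]$ and equals $2$ for $s$ outside its window $(-2,\frac14)$. It is linear on the two remaining intervals.

**The circuit.** Each gate reads an affine function of $\tau$, $z$ and earlier outputs. There are six layers. The operations on keys are performed for each register $a$.

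1. Compute the clock functions and the address bits $\mathrm{clip}(3z^a_i-1)$.
2. For each table and each player, look up that player's strings for the addressed entry. Encode $1$ as $+1$ and $0$ as $-1$. Store every word together with its negation, so $K=2\ell b$.
3. For corresponding outputs $y,y'$ of the two players, compute their AND as $\mathrm{clip}(\frac32(y+y')-1)$.
4. Compute each record bit as the parity of a sum of $qb$ ANDs. Use a scalar gate that equals $i\bmod 2$ on $[i-\frac13,i+\frac13]$ for $0\le i\le qb$. This gives the tag, the stamp, and two keys $\mathrm{prev}$ and $\mathrm{next}$.
5. Compute $\mathrm{clip}(\mathrm{prev}_i-\lambda^a)$ and $\mathrm{clip}(\mathrm{next}_i+\lambda^a-1)$. Call their sum $\mathrm{target}_i$. For Boolean bits and $\lambda^a\in[0,1]$, it equals $(1-\lambda^a)\mathrm{prev}_i+\lambda^a\mathrm{next}_i$.
6. Compute the following *errors of family $a$*, each capped at $1$:
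$$\mathrm{dist}(z^a_i,\{0,1\}),\quad|\text{sum of tag bits}|,\quad|\text{stamp}-Tt^a|,\quad|z_i^{1-a}-\mathrm{target}_i|.$$
Also compute the errors $|z_i-(\kappa_0,\kappa_1)_i|/6$ of family $*$, capped at $1$.

List the error outputs as $E_1,E_2,\dots$, and let $a(j)$ be the family of $E_j$. Put $\Psi(x)=x_+^2-(x-1)_+^2$, so that $\Psi'=2\,\mathrm{clip}$. With $\chi_a$ now denoting the output of its gate, define
$$f_0=\tau+\varepsilon_1e-\Psi(\tau+5-1000e)+10^7\Big[(-e)_+^2+\sum_j(E_j-\chi_{a(j)}-0.01-e)_+^2\Big],$$
$$f=f_0+\sum_{l=1}^6\Gamma^{7-l}\sum_{\text{gates in layer }l}P .$$
We choose $\Gamma$, $1/\varepsilon_1$ and $1/\varepsilon_0$, in this order, as sufficiently large powers of $n$. Informally, $f$ slopes backward in time, except in a narrow trench around $\pi$, where it slopes forward.

There are $O(q\ell b)=O(bp^3)$ variables. The lookup and clock gates use $O(q2^p)$ terms, and everything else uses $O(D)$. The inputs occur only in the vectors $w_j$, in the negative terms of the lookup gates. Each $w_j$ sums to zero. Taking $\mathcal A$ and $\mathcal B$ to be the players' lookup outputs proves (a).

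Now let $\theta$ satisfy the assumptions of (b).

**Step 1: the gates are accurate.** We proceed by induction on the layer $l$. For a gate with input $x$ and output $y$, take the inner product of $\nabla_y(f+W\,\mathrm{box})$ with $y-g(x)$.

- The gate's own penalty contributes at least $\Gamma^{7-l}\|y-g(x)\|^2/\mathrm{poly}$. For lookup gates, Lemma 6 applies because layer 1 is already accurate.
- The box contributes a nonnegative amount, since $\|g(x)\|_\infty\le2$.
- The later layers and $f_0$ contribute at most $\Gamma^{6-l}\,\mathrm{poly}\,\|y-g(x)\|$ in absolute value.

Hence $\|y-g(x)\|\le\mathrm{poly}/\Gamma$. The depth is constant and all gates are $\mathrm{poly}$-Lipschitz. So every gate input and output is within $o(1)$ of its value in an exact evaluation of the circuit. In particular, the box has zero gradient in all gate outputs.

**Step 2: test directions.** Any direction $(\dot\tau,\dot z)$ extends, layer by layer, to a direction with $\dot e=0$ along which every penalty $P$ has derivative zero.

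For a scalar gate, take $\dot y$ to be $\dot x$ times the secant slope of $g$ between $x$ and $x'$. If $x'=x$, use a one-sided slope. For a lookup gate, take
$$\dot y=-\langle\nabla_xP,\dot x\rangle\,\nabla_yP/\|\nabla_yP\|^2,$$
or $\dot y=0$ if $\nabla_yP=0$.

The extension increases the norm by at most a $\mathrm{poly}$ factor. For every gate, $\dot x=0$ implies $\dot y=0$. Since $|x'-x|=o(1)$, the ordinary chain rule holds at each scalar gate whose input is bounded away from its breakpoints.

**Step 3: stationarity in $e$ and $\tau$.** Put
$$\psi=\Psi'(\tau+5-1000e),\quad\mu_0=2\cdot10^7(-e)_+,\quad\mu_j=2\cdot10^7(E_j-\chi_{a(j)}-0.01-e)_+,$$
and $\mu=\sum_{j\ge1}\mu_j$. The derivative in $e$ is at least $\varepsilon_1$ if $e\ge2$, and it is below $-1$ if $e\le-0.0002$. Thus $-0.0002<e<2$, and
$$|\varepsilon_1+1000\psi-\mu_0-\mu|\le\varepsilon_0.\tag{3}$$
It follows that $\mu\le2002$, and hence
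$$E_j-\chi_{a(j)}\le e+0.0102\quad\text{for all }j.\tag{4}$$
Call $j\ge1$ *active* if $\mu_j>0$. For an active $j$ we have $E_j\ge0.009$ and $\chi_{a(j)}\le1$. In particular, $s$ lies in a window of family $a(j)$.

The test direction $\dot\tau=1$, $\dot z=0$ gives
$$|1-\psi+W\partial_\tau\mathrm{box}|\le\mathrm{poly}\cdot(\mu+\varepsilon_0).\tag{5}$$
Here $\mathrm{poly}$ does not depend on $\varepsilon_1$ or $\varepsilon_0$.

**Step 4: if $\psi>0$ and $s\ge-1$, then $\|z-\pi(\tau)\|_\infty\le1/8$.** Since $\psi>0$ and $\tau\le4$, we have $e<0.009$. By (4), every error of a family with $\chi_a(\tau)=0$ has exact value at most $0.02$.

If $s\in[-1,0]$, family $*$ gives the claim. Otherwise $s$ lies in the core of some stage $t$, of parity $a$. Then $z^a$ is within $0.02$ of a key, and the circuit computes that key's record. Its tag must be zero and its stamp must be $t$. Since the tables are good, the key is $\kappa_t$. The remaining errors place $z^{1-a}$ within $0.02$ of its value on the path.

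**Step 5: if $\psi>0$, then $\mu\le\mathrm{poly}\cdot\varepsilon_0$.** Use the test direction $\dot\tau=0$, $\dot z=\pi(\tau)-z$. All clock outputs have derivative zero. We claim that $\dot E_j\le-0.008$ for every active $j$.

If $j$ is in family $*$, then $\pi(\tau)=(\kappa_0,\kappa_1)$. The gate's input $(z_i-\pi_i)/6$ has absolute value in $[0.008,5/6]$. The chain rule gives $\dot E_j=-|z_i-\pi_i|/6$.

If $j$ is in family $a\in\{0,1\}$, then $s$ lies in a window $t$ of parity $a$, so Step 4 applies. Thus $z^a$ is within $1/8$ of $\kappa_t$, and its address gates are locally constant. Layers 1 to 5 for this register therefore have derivative zero. The tag and stamp errors are $o(1)$, so they are not active. Hence $E_j=|z_i-\pi_i|+o(1)$ for some $i$, with $|z_i-\pi_i|\in[0.008,1/8]$. The chain rule gives $\dot E_j=-|z_i-\pi_i|$.

This proves the claim. The box does not increase along this direction, because $\pi$ has entries in $[0,1]$. So the directional derivative of $f+W\,\mathrm{box}$ is at most $-0.008\mu$. It is also at least $-\mathrm{poly}\cdot\varepsilon_0$, which proves Step 5.

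**Step 6: conclusion.** Suppose that $\psi<2$. Then $1000e>\tau+4\ge0$, so $\mu_0=0$, and (3) gives $\mu\ge\varepsilon_1-\varepsilon_0$. By Step 5 and the choice of $\varepsilon_0$, we must have $\psi=0$. Then (3) gives $\mu\le2\varepsilon_1$. Some $j$ is active, so $s>-2$ and $\partial_\tau\mathrm{box}\ge0$. The left side of (5) is now at least $1$, and the right side is $o(1)$. This is a contradiction.

Hence $\psi=2$. Step 5 and (5) give $\partial_\tau\mathrm{box}>0$, so $\tau>3$. Since $T$ is even, Step 4 gives $\|z^0-\kappa_T\|_\infty\le1/8$. ∎

### B.3 Proof of Preliminary Lemmas

*Proof of Lemma 5.* The function $\tilde g(x)=g(x)+2\Lambda x$ has slopes in $[\Lambda,3\Lambda]$. Let $G_1$ and $G_2$ be the antiderivatives of $\tilde g$ and $\tilde g^{-1}$ that vanish at zero. Each is a network with one term per breakpoint. Put
$$P(x,y)=G_1(x)+G_2(y+2\Lambda x)-x(y+2\Lambda x),\qquad x'=\tilde g^{-1}(y+2\Lambda x).$$
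Differentiation gives the first two identities. The third follows from $y-g(x)=\tilde g(x')-\tilde g(x)$. ∎

*Proof of Lemma 6.* Under the hypothesis, $A_j(x)\le1.04$, and $A_j(x)+A_{j'}(x)\le-1.92$ for $j\ne j'$. Thus all indices but at most one have $A_j(x)\le-0.96$. Since $|w_j^\top y|/(8K)\le1/2$, their terms vanish near $(x,y)$. We may therefore keep a single index $j$ in both $P$ and $g$. In particular, $\|g(x)\|_\infty\le2$.

For this single-index function, substitution shows that the full gradient vanishes at $y=\frac87A_j(x)_+w_j=g(x)$. The function is $\frac74$-strongly convex in $y$, which gives the first inequality and $\|y-g(x)\|\le\|\nabla_yP\|$. Its gradient is $O((Kp)^2)$-Lipschitz, which gives the second inequality. ∎

## Appendix C: Proof of Lemma 4

### C.1 Preliminary Lemmas

We choose
$$W,\quad S,\quad1/\varepsilon_2,\quad1/\eta,\quad H,\quad1/\varepsilon_3,\quad H',\quad1/\varepsilon_4$$
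in this order, each as a sufficiently large power of $n$. The three lemmas below are proved in Sec. C.3.

The first moves the network to the nonnegative part of a sphere.

**Lemma 7.** There are $J+4D+2$ vectors $\bar a_j\in\mathbb R^{D+1}$, of norm at most $\mathrm{poly}$, for which $\Phi(x)=\sum_j(\bar a_j^\top x)_+^2$ has the following property. Suppose that $x\ge0$ is a unit vector and
$$\|\tfrac12\nabla\Phi(x)-\lambda x+\omega\|\le\varepsilon_2\tag{6}$$
for some $\lambda\in\mathbb R$ and some $\omega\ge0$ with $\omega^\top x=0$. Then $\|\theta(x)\|_\infty\le4$ and $\|\nabla(f+W\,\mathrm{box})(\theta(x))\|\le\varepsilon_0$.

For the networks of Lemma 3, each term of Alice gives one vector $\bar a_j$, in which only the coordinates in $\mathcal A$ depend on $X$. The same holds for Bob. All other vectors are public.

We now define a matrix $M_0$ with $m-k+2$ rows and $n-k+2$ columns. Let $Z=\{0,\dots,D\}$ index its first rows, and call the other rows *free*. Let $h$ be the nonnegative unit vector that is constant on the free rows and zero on $Z$. Choose disjoint pairs $(i',i'')$ of free rows, one for each $i\in Z$, and set $o_i=(\mathbf e_{i'}-\mathbf e_{i''})/\sqrt2$. Put
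$$s_0=\sqrt\delta/4,\qquad c_0=\sqrt{1-s_0^2},\qquad L=10m.$$

The matrix has one *heavy* column $Hh$. Its other columns are *light* and have the form $Lh+\xi_j$. The offsets $\xi_j$ are:

- $c_0\mathbf e_i+s_0o_i$, for each $i\in Z$;
- $\eta\sum_i\bar a_{ji}o_i$, for each vector $\bar a_j$ of Lemma 7;
- zero, for any remaining columns.

Every offset is orthogonal to $h$ and has norm at most one, and $M_0\ge0$. Put $\Xi=\sum_j\|\xi_j\|^2\le n$.

**Lemma 8.**

(a) We have $1\le\sigma_2(M_0)\le1+o(1)$ and $\Xi-o(1)\le\sum_{i\ge2}\sigma_i(M_0)^2\le\Xi$.

(b) Let $(U,V)$ be an $\varepsilon_3$-stationary rank-two pair for $M_0$, with unit columns $u_1,u_2$ and $F\le\Xi-\delta/2$. After possibly swapping the columns,
$$\|(u_2)_Z\|+\|(u_1)_Z-\varrho x\|\le\mathrm{poly}/H$$
for some $\varrho\ge1/\mathrm{poly}$ and some unit vector $x\ge0$ satisfying (6).

**Lemma 9.** Let $M_1=\mathrm{diag}(M_0,H'I_{k-2})$. Let $(U,V)$ be an $\varepsilon_4$-stationary rank-$k$ pair for $M_1$, with unit columns in $U$ and $F\le\Xi-3\delta/4$. Then $k-2$ columns of $U$ are within $\mathrm{poly}/H'$ of the coordinate vectors of the new rows. The other two columns have entries at most $\mathrm{poly}/H'$ in those rows. These two factors, restricted to the block $M_0$ and normalized, satisfy the hypotheses of Lemma 8(b).

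### C.2 Proof of Lemma 4

Let $M$ be $M_1/H'$, with each entry rounded down to a multiple of $n^{-C}$. Part (c) follows from Lemma 7 and the supports of the $o_i$.

Since $H'>\sigma_1(M_0)$, Lemma 8(a) shows that the nontriviality threshold for $M_1$ lies in $[\Xi-\delta-o(1),\,\Xi-\delta]$. For large $C$, the threshold for $H'M$ differs from it by $o(1)$.

For (a), take as columns of $U$ the vector $h$, the normalized first light column, and the $k-2$ new coordinate vectors. Represent the heavy column, the first light column and the new columns exactly. Represent every other column by $Lh$. The error on $M_1$ is $\Xi-1$, so the rescaled pair is $\delta$-nontrivial for $M$.

For (b), normalize the columns of $U$ and multiply $V$ by $H'$. By nonnegativity, every entry of $V$ is at most the norm of the corresponding column of $UV^\top$, which is at most $\mathrm{poly}$. Replacing $H'M$ by $M_1$ therefore changes the error and the gradients by at most $\mathrm{poly}\cdot n^{-C}$. For large $C$, Lemma 9 applies.

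By Lemmas 9 and 8(b), the vector $(U\mathbf 1)_Z$ for the original output is within $\mathrm{poly}/H$ of $\varrho'x$, where $\varrho'\ge1/\mathrm{poly}$ and $x$ satisfies (6). The map (2) is invariant under scaling. Lemma 7 now proves (b) with $\theta^\circ=\theta(x)$. ∎

### C.3 Proof of Preliminary Lemmas

*Proof of Lemma 7.* Put $\tilde f=f+W\,\mathrm{box}$ and $\bar f(x)=(\mathbf 1^\top x)^2\tilde f(\theta(x))$. The function $\bar f$ is a quadratic form plus $J+2D$ terms $c_j\,l_j(x)_+^2$, where
$$l_j(x)=a_{j0}\,\mathbf 1^\top x+S\sum_{i\ge1}a_{ji}(x_i-x_0).$$

When $c_j>0$, use $l_+^2=l^2-(-l)_+^2$ to reverse the sign of the term. Write the resulting quadratic form as $K_0\|x\|^2$ minus $D+1$ squares of linear forms, with $K_0\le\mathrm{poly}$. Split each square as $l^2=l_+^2+(-l)_+^2$. This gives $\bar f=K_0\|x\|^2-\Phi$.

The players' terms have $c_j<0$, so they do not enter the quadratic form. Their varying coefficients sum to zero, so they do not affect the coefficient of $x_0$. This proves the last assertion of the lemma.

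Let $\hat x=x/\mathbf 1^\top x$, which is an affine function of $\theta=\theta(x)$. Put $\rho(\theta)=\|\hat x\|^2$. Then $\rho-\frac1{D+1}$ is a positive semidefinite quadratic form, bounded by $\|\theta\|^2/S^2$. Also, $\rho\le1$ when $x\ge0$. Define
$$R(x)=\bar f(x)/\|x\|^2=\tilde f(\theta)/\rho(\theta).$$

Taking the inner product of the vector in (6) with $x$ gives $|\Phi(x)-\lambda|\le\varepsilon_2$. Therefore $\|\nabla R(x)-2\omega\|\le4\varepsilon_2$. Since $R$ is invariant under scaling and $\omega\ge0$,
$$\theta^\top\nabla_\theta(\tilde f/\rho)=\Big\langle\nabla R(\hat x),\,\hat x-\frac{\mathbf 1}{D+1}\Big\rangle=-\frac{\mathbf 1^\top x}{D+1}\langle\nabla R(x),\mathbf 1\rangle\le4\varepsilon_2.\tag{7}$$

Suppose that $\|\theta\|_\infty\ge4$. We have $\theta^\top\nabla\mathrm{box}\ge2\,\mathrm{box}$ and $\mathrm{box}\ge\|\theta\|_\infty^2/16$. Hence
$$\rho^2\,\theta^\top\nabla_\theta(\tilde f/\rho)=\rho\,\theta^\top\nabla\tilde f-2\Big(\rho-\frac1{D+1}\Big)\tilde f\ \ge\ \frac{2W\,\mathrm{box}}{D+1}-\mathrm{poly}\cdot\|\theta\|_\infty^2\ \ge\ 1$$
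for large $W$. This contradicts (7).

Thus $\|\theta\|_\infty<4$. For large $S$, this implies $x>0$, so $\omega=0$. Finally,
$$\nabla\tilde f=\rho\,\nabla_\theta(\tilde f/\rho)+\tilde f\,\nabla\rho/\rho$$
has norm at most $\mathrm{poly}\cdot\varepsilon_2+\mathrm{poly}/S^2\le\varepsilon_0$. ∎

*Proof of Lemma 8.* In this proof, $\approx$ means equality up to $\mathrm{poly}/H$.

(a) Projecting all columns onto $h$ leaves error $\Xi$. Conversely, any rank-one approximation with error at most $\Xi$ must fit the heavy column, so its direction is $\approx\pm h$. Its error on the light columns is then at least $\Xi-o(1)$.

The first two light columns have Gram matrix $L^2\mathbf 1\mathbf 1^\top+I$, so $\sigma_2\ge1$. The first $D+1$ offsets are orthonormal, and the others have total squared norm $o(1)$. Hence $\sigma_2\le1+o(1)$.

(b) We proceed in four steps.

**Step 1: one factor is close to $h$.** To fit the heavy column, $\mathrm{cone}(u_1,u_2)$ must contain a unit vector $\hat h\approx h$. By (a), the columns of $U$ span a plane. Let $w'$ be a unit vector in this plane orthogonal to $\hat h$. Projecting the light columns onto the plane gives
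$$\delta/2-o(1)\le\sum_j\langle\xi_j,w'\rangle^2\le(\|w'_Z\|+s_0)^2+o(1).$$
So $\|w'_Z\|\ge\sqrt\delta/4$. Choose the sign of $w'$ so that $w'_i\ge1/\mathrm{poly}$ for some $i\in Z$.

Since $\hat h$ lies in the cone, one column, say $u_2$, has $\langle u_2,w'\rangle\le0$. Its $i$-th entry is nonnegative, so $|\langle u_2,w'\rangle|\,w'_i\le\hat h_i\approx0$. Hence $u_2\approx h$.

Write $u_1=\cos\varphi\,u_2+\sin\varphi\,w$, where $w\perp u_2$ is a unit vector and $0<\varphi\le\pi/2$. Then $w\approx\pm w'$. The cone lies in the half-plane $\mathbb Ru_2+\mathbb R_+w$, so
$$G:=\sum_j\langle\xi_j,w\rangle_+^2\ge\delta/3.$$

The coefficients of the light columns are at most $\mathrm{poly}$. Replacing $u_1$ by $u_2$ changes their approximations by at most $\mathrm{poly}\cdot\sin\varphi$, and it raises their error to at least $\Xi-o(1)$. Therefore $\sin\varphi\ge1/\mathrm{poly}$, and so $\|(u_1)_Z\|\ge1/\mathrm{poly}$.

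**Step 2: exact coefficients and the heavy column.** We use the following error bound [22]. If a quadratic $\zeta$ has Hessian eigenvalues in $[\lambda_1,\lambda_2]$ with $\lambda_1>0$, then its minimizer $v^*$ over the nonnegative orthant satisfies
$$\|v-v^*\|\le\frac{1+\lambda_2}{\lambda_1}\,\|\min\{v,\nabla\zeta(v)\}\|.$$
Since $\sin\varphi\ge1/\mathrm{poly}$ and $\varepsilon_3$ is chosen after $H$, we may replace $V$ by the exact minimizer for $U$. The stationarity residual in $U$ remains at most $1/H$.

Let $r_j$ be the columns of $M_0-UV^\top$, and put $g_l=\sum_jV_{jl}r_j=-\frac12\nabla_{u_l}F$. We now have:

- $\langle r_j,u_l\rangle\le0$, with equality if $V_{jl}>0$;
- $(g_l)_i\le1/H$, and $(g_l)_i\approx0$ if $(u_l)_i>1/H$.

Index the heavy column by $*$. The quantity $V_{*1}\sin\varphi=\langle Hh-r_*,w\rangle$ is at most $\mathrm{poly}$. Hence $V_{*1}\le\mathrm{poly}$ and $V_{*2}\ge H/2$.

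On the free rows, $u_2\approx h$ is bounded below, so $g_2\approx0$ there. The light columns contribute at most $\mathrm{poly}$ to $g_2$. It follows that $r_*\approx0$ on the free rows. If $V_{*1}>0$, then
$$0=\langle r_*,u_1\rangle\approx\langle(r_*)_Z,(u_1)_Z\rangle\le-V_{*1}\|(u_1)_Z\|^2 .$$
Thus $V_{*1}\approx0$, and the heavy column contributes $\approx0$ to $g_1$.

**Step 3: the light columns.** We claim that $g_1\approx0$ on the free rows, and that $\langle r_j,u_2\rangle\approx0$ for every light column with $V_{j1}>0$. Say that a light column *overshoots* if $V_{j1}>0=V_{j2}$.

Suppose that no column overshoots. The second claim is then immediate, and it gives $\langle g_1,h\rangle\approx\langle g_1,u_2\rangle\approx0$. The free entries of $g_1$ thus sum to $\approx0$, and each is at most $1/H$. This gives the first claim.

Suppose that column $j$ overshoots. Its optimality conditions give
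$$\cos\varphi\,\langle Lh+\xi_j,w\rangle\ge\sin\varphi\,\langle Lh+\xi_j,u_2\rangle,$$
so $\sin\varphi\le2/L$. All free entries of $u_1$ are then at least $1/(2\sqrt m)$, which gives the first claim. Consequently,
$$\sum_jV_{j1}\langle r_j,u_2\rangle=\langle g_1,u_2\rangle\approx0 .$$
All summands are nonpositive, and every overshooting column has $V_{j1}=\langle Lh+\xi_j,u_1\rangle\ge1$. This gives the second claim.

If $V_{j1}>0$, the residual $r_j$ is therefore almost orthogonal to the plane, and
$$V_{j1}\sin\varphi\approx\langle\xi_j,w\rangle,\qquad r_j\approx\xi_j-\langle\xi_j,w\rangle w.$$
If $V_{j1}=0$, then $V_{j2}>0$ and $\langle r_j,w\rangle\le0$, so $\langle\xi_j,w\rangle_+\approx0$. Summing over the light columns gives
$$\sin\varphi\;g_1\approx g:=\sum_j\langle\xi_j,w\rangle_+\,\xi_j-Gw .$$

We have shown that $g\approx0$ on the free rows. For $i\in Z$, we have $g_i\le\mathrm{poly}/H$, and $g_i\approx0$ unless $(u_1)_i\le1/H$. In the latter case $w_i\approx0$, and $g_i\ge-Gw_i$ because all offsets are nonnegative on $Z$. Hence $g\approx0$ in every coordinate.

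**Step 4: recovering $\Phi$.** Put $\alpha=w_Z$, $\beta_i=\langle w,o_i\rangle$ and $\gamma=c_0\alpha+s_0\beta$. Then $G=\|\gamma_+\|^2+\eta^2\Phi(\beta)$, so $\|\gamma_+\|^2\ge\delta/4$ and $G\le2$. The relation $g\approx0$ gives
$$G\alpha\approx c_0\gamma_+,\qquad G\beta\approx s_0\gamma_++\tfrac12\eta^2\nabla\Phi(\beta).\tag{8}$$

Take $H$ so large that the errors in (8) are at most $\eta^4$. In the rest of this step, factors $\mathrm{poly}$ inside $O(\cdot)$ do not depend on $\eta$. We have $\beta=s_0\gamma_+/G+O(\mathrm{poly}\cdot\eta^2)$. The map $\nabla\Phi$ is positively homogeneous and $\mathrm{poly}$-Lipschitz. Adding $c_0$ times the first relation in (8) to $s_0$ times the second yields
$$\frac{s_0^2\eta^2}{2G}\nabla\Phi(\gamma_+)=(G-1)\gamma_+-G\gamma_-+O(\mathrm{poly}\cdot\eta^4).$$

Divide by $s_0^2\eta^2\|\gamma_+\|/G$. For small $\eta$, this is (6) with $x=\gamma_+/\|\gamma_+\|$ and with $\omega$ a positive multiple of $\gamma_-$. Finally,
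$$(u_1)_Z\approx\sin\varphi\,\alpha\approx\varrho x,\qquad\varrho=c_0\sin\varphi\,\|\gamma_+\|/G\ge1/\mathrm{poly}.\qquad∎$$

*Proof of Lemma 9.* Here $\approx$ means equality up to $\mathrm{poly}/H'$. We give each new row and its new column the same index $i$.

The new column $H'\mathbf e_i$ is approximated within $\sqrt\Xi$ by a sum of $k$ nonnegative vectors. One summand has $i$-th entry at least $H'/(2k)$, and its remaining entries have norm at most $\sqrt\Xi$. The corresponding column of $U$ is therefore $\approx\mathbf e_i$. This accounts for $k-2$ distinct columns of $U$, which contribute $\approx0$ to the block $M_0$.

Number the other factors $l=1,2$. Let $\tilde u_l$ and $\tilde v_l$ be their restrictions to the old rows and columns. They approximate $M_0$ with error at most $\Xi-\delta/2$. By Lemma 8(a), deleting either factor raises the error to at least $\Xi-o(1)$. Since $\|\tilde u_l\|\le1$ and $\|\tilde v_l\|\le\mathrm{poly}$, both norms are at least $1/\mathrm{poly}$. For each new column $i$ we have $V_{il}\|\tilde u_l\|\le\sqrt\Xi$, so $V_{il}\le\mathrm{poly}$.

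Let $E=M_1-UV^\top$. Its entries in new rows or columns are nonpositive, except possibly the entries $E_{ii}$. Stationarity at the large coefficient of column $i$ gives $E_{ii}\approx0$. For new $i$ and $l=1,2$,
$$\tfrac12(\nabla_UF)_{il}\ge U_{il}\|\tilde v_l\|^2-E_{ii}V_{il},\qquad\tfrac12(\nabla_VF)_{il}\ge V_{il}\|\tilde u_l\|^2-E_{ii}U_{il}.$$
Stationarity therefore forces $U_{il}\approx0$ and $V_{il}\approx0$.

Thus $\|\tilde u_l\|\approx1$, and the gradients of the restricted problem are $\approx$ the corresponding entries of the full gradients. For large $H'$ and small $\varepsilon_4$, the normalized restricted pair is $\varepsilon_3$-stationary. ∎
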